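# Minimax Characterisation of Robust Regression in the Presence of Signal-Dependent Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear regression from $n$ Gaussian samples in dimension $d$, when a fraction $\epsilon<1/2$ of the labels are outliers whose law is an arbitrary, unknown function of the clean label. Such outliers bias the norm of the usual robust estimators, and Huber's minimax theory does not cover them. We determine the minimax estimation error, with its exact constants, whenever $n/d\to\infty$. It is the sum of a parametric term for the direction and a term of order $1/\log n$ for the norm. One estimator attains it without an oracle, clean validation data or any knowledge of the parameters. The parametric term is governed by a least Fisher information. When the signal variance is at least twice the noise variance, we solve the corresponding variational problem and obtain the analogue of Huber's theorem. The optimal score is the residual clipped at two different levels, which move with the prediction and solve a planar differential equation. We also show that signal dependence costs a vanishing fraction of the information for strong signals, and an exponentially large factor for weak ones.

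## 1. Introduction

The Huber loss owes its place in statistics to a minimax theorem [2]. If Gaussian noise is contaminated by a fraction $\epsilon$ of symmetric outliers, this loss has the smallest worst-case asymptotic variance. In regression, the theorem assumes that the contaminated noise is independent of the signal.

Vilucchio, Troiani, Erba and Krzakala [1] studied what happens without this independence. Their outliers are noisy, rescaled copies of the clean label. As the sample complexity $\alpha=n/d$ grows, empirical risk minimisation (ERM) with the $\ell_2$, $\ell_1$ or Huber loss finds the direction of the teacher vector but can miss its norm. They concluded that calibrating the norm calls for an oracle or for a validation set free of outliers.

Their results raise two questions. Can the unpolluted function be recovered from polluted data alone, and how accurately? And which loss should replace Huber's? We address both questions when the outliers may depend on the clean label in any way. **Our main results are:**

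- **The minimax error has an exact formula.** For a teacher of norm $r$ and noise variance $\sigma^2$, it is asymptotic to
$$\frac{r^2(d-1)}{n\,I_\star}+\frac{\sigma^2c_\epsilon^2}{2\log n},\qquad c_\epsilon=\Phi^{-1}\Big(\frac1{2(1-\epsilon)}\Big),$$
where $I_\star$ is a least Fisher information. When $d\to\infty$ before $\alpha\to\infty$, only $r^2/(\alpha I_\star)$ remains. The best previous guarantee we know for these outliers decays like $1/\log\alpha$ [7].
- **Huber's theorem has an analogue for signal-dependent outliers.** For $r^2\ge2\sigma^2$ we construct the unique least favourable channel and the minimax score. No score that depends on a residual alone is minimax.
- **No oracle is needed.** A median of a few corrupted samples calibrates the norm of any estimator, including those of [1].
- **The price of signal dependence is set by the signal strength.** For strong signals the minimax constant tends to Huber's, and we find the first correction. For weak signals it grows exponentially, and we find the exponent.

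Section 2 reviews related works, and Section 3 defines the model. Section 4 characterises the minimax error and the optimal loss. Section 5 describes the estimator and its calibration. Section 6 studies the dependency on the parameters. All proofs are in Appendix A.

## 2. Related works

The minimax variance theory begins with Huber [2]; see [3] for an account. Li and Zamar [4] allow asymmetric errors in regression by treating the intercept as a nuisance parameter. The norm plays a similar role here. Donoho and Montanari [5] compute the worst-case variance of Huber estimators at finite $\alpha$, for noise independent of the design. Covariate-dependent contamination has a classical theory when its size shrinks like $n^{-1/2}$ [6], whereas our $\epsilon$ is fixed.

The Bayes-optimal error for a known channel was established in [8]. In [1] it is compared with convex ERM for a two-Gaussian outlier model, and [9] treats non-convex losses and negative regularisation. These works analyse one channel at a time.

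The closest work is that of Diakonikolas, Gao, Kane, Pensia and Xie [7], where the outliers may depend on the whole covariate vector. For $\epsilon$ below a constant, they prove that the minimax squared error has order $\sigma^2\big(d/n+\epsilon^2/\log(n\epsilon^2/d+e)\big)$. They also give evidence that efficient algorithms cannot go below order $\sigma^2\epsilon^2$. Our class lies between theirs and Huber's. We borrow their idea of using samples with a large projection, both in our pilot estimator and in our calibration. Our weak-signal bounds use the Gaussian envelope that appears in their lower bound.

Several other tools are classical. That regression on Gaussian covariates finds the right direction under a wrong link goes back to Brillinger, and to Li and Duan [10]. The correction in our one-step estimator is the Stein term familiar from message passing [11]. We select the score by score matching [12], in the spirit of adaptive estimation [13]. The lower bounds combine the van Trees argument [14] with the two-point construction for contaminated models [15]. What we add is the exact minimax formula and the solution of the variational problem behind it.

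## 3. Data and noise model

We observe $n$ independent pairs $(\boldsymbol x_i,y_i)$ with $\boldsymbol x\sim\mathcal N(0,\mathrm{Id}_d)$. The clean label is $y^\star=\boldsymbol x\cdot\boldsymbol w^\star$, and the observed label has law
$$P_{\rm out}(dy\mid y^\star)=(1-\epsilon)\,\mathcal N(y^\star,\sigma^2)(dy)+\epsilon\,Q(dy\mid y^\star).\tag{1}$$
Here $0<\epsilon<1/2$, and $Q$ is an arbitrary probability kernel that may change with $n$. The estimation error is $\|\hat{\boldsymbol w}-\boldsymbol w^\star\|^2$. The model of [1] is the case $Q=\mathcal N(\beta y^\star,\Delta_{\rm OUT})$, with their factor $1/\sqrt d$ absorbed into the weights.

**Notation.** We write
$$r=\|\boldsymbol w^\star\|,\qquad \boldsymbol u^\star=\boldsymbol w^\star/r,\qquad s=\boldsymbol x\cdot\boldsymbol u^\star,\qquad \gamma=r/\sigma,\qquad\kappa=\frac{\epsilon}{1-\epsilon}.$$
The standard normal density and distribution function are $\phi$ and $\Phi$. We set $\bar\Phi=1-\Phi$ and $L(t)=\phi(t)-t\bar\Phi(t)$.

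**Channels and their information.** A *channel* is a conditional law $P(dy\mid s)$. We identify it with the joint law of $(s,y)$, where $s\sim\mathcal N(0,1)$. With labels measured in units of $\sigma$, model (1) is the class
$$\mathcal P(\epsilon,\gamma)=\{P:\ P(dy\mid s)\ge(1-\epsilon)\phi(y-\gamma s)\,dy\}.$$

Call $P$ *regular* if it has densities $p(y\mid s)$, with respect to some measure $\nu(dy)$, that are locally absolutely continuous in $s$. Its score is then $h=\partial_sp/p$ and its Fisher information is $I(P)=\mathbb E h^2$. For other channels we put $I(P)=\infty$. The least Fisher information is
$$I_\star=I_\star(\epsilon,\gamma)=\min_{P\in\mathcal P(\epsilon,\gamma)}I(P).\tag{2}$$
The minimum is attained (Lemma A.1) and is positive (Theorem 6.1).

For comparison, Huber's clipping level $k_H$ and least information $I_H$ are given by
$$L(k_H)=\kappa k_H/2,\qquad I_H=(1-\epsilon)(2\Phi(k_H)-1).$$

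**Scores and their variance.** A function $\psi(s,y)$ is an *admissible score* for $P$ if it is locally Lipschitz in $s$ and $\psi,\partial\psi\in L^2(P)$. Throughout, $\partial$ is the derivative in the first argument of a score. We define
$$\mathcal V(\psi,P)=\frac{\mathbb E\,\psi^2}{(\mathbb E[s\psi-\partial\psi])^2}.$$
This is the counterpart of Huber's variance functional. It gives the per-coordinate variance of the direction estimated with the score $\psi$ (Lemma A.2).

## 4. Characterisation of the minimax error and of the optimal loss

**Minimax error.** Our first result holds for every signal strength, and in every dimension from $d=2$ to $d=o(n)$.

**Theorem 4.1.** *Fix $\epsilon\in(0,1/2)$ and $\sigma,r>0$. Let $n\to\infty$ with $d\ge2$ and $n/d\to\infty$, and set*
$$R_n=\frac{r^2(d-1)}{n\,I_\star(\epsilon,r/\sigma)}+\frac{\sigma^2c_\epsilon^2}{2\log n}.$$

1. *The estimator $\hat{\boldsymbol w}=\hat r\hat{\boldsymbol u}$ of Section 5 uses none of $\epsilon,\sigma,r,Q$. For every sequence of teachers with $\|\boldsymbol w^\star\|\to r$ and every sequence of kernels $Q$,*
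$$\mathbb E\|\hat{\boldsymbol w}-\boldsymbol w^\star\|^2\le(1+o(1))R_n,\qquad \mathbb E\|\hat{\boldsymbol u}-\boldsymbol u^\star\|^2\le(1+o(1))\frac{d-1}{nI_\star}.$$
*If the channel is a fixed $P$ with $I(P)<\infty$, both bounds hold with $I(P)$ in place of $I_\star$.*

2. *Every estimator, even one that is given $\epsilon,\sigma,r$, satisfies*
$$\sup\mathbb E\|\hat{\boldsymbol w}-\boldsymbol w^\star\|^2\ge(1-o(1))R_n.$$
*The supremum is over all $Q$ and all teachers with $\big|\|\boldsymbol w^\star\|-r\big|\le\sigma c_\epsilon/\sqrt{\log n}$.*

3. *Let $\boldsymbol u^\star$ be uniform on the sphere, and let the norm $r$ and a channel $P$ with $I(P)<\infty$ be known. For all $n$ and all $d\ge2$, every estimator satisfies*
$$\mathbb E\|\hat{\boldsymbol w}-r\boldsymbol u^\star\|^2\ge\frac{r^2}{1+nI(P)/(d-1)}.$$

Parts 1 and 3 and a diagonal argument give the limit considered in [1]:
$$\lim_{\alpha\to\infty}\ \alpha\limsup_{d\to\infty,\ n/d\to\alpha}\ \sup_{\|\boldsymbol w^\star\|=r,\ Q}\mathbb E\|\hat{\boldsymbol w}-\boldsymbol w^\star\|^2=\frac{r^2}{I_\star},$$
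and no estimator has a smaller constant. For a fixed channel, such as that of [1], the same estimator is Bayes-optimal to first order in $1/\alpha$.

**Optimal loss.** Problem (2) is an obstacle problem in the two variables $(s,y)$, with a mass constraint at every $s$. We reduce it to the following system for three functions $a,b,\mu$ of $s$:
$$-\frac{\mu'}{\gamma}=L(b)-b\mu=L(a)-a(\kappa-\mu),\qquad \frac{(a+b)'}{a+b}=s-\frac\gamma2(b-a).\tag{3}$$
The functions $-a$ and $b$ are the lower and upper clipping levels. The ratio $\mu/\kappa$ is the share of the outliers that lie above the clean label.

**Theorem 4.2.** *Let $\gamma^2\ge2$. There is $k\in(0,k_H)$ such that (3) has a solution on $\mathbb R$ with $a(0)=b(0)=k$, $\mu(0)=\kappa/2$, $a(s)=b(-s)>0$ and the following properties.*

1. *The unique minimiser $P_\star$ in (2) has density*
$$p_\star(y\mid s)=(1-\epsilon)\max_{t\in\mathbb R}\phi(y-\gamma t)\,e^{-\gamma D(s,t)},\qquad D(s,t)=\begin{cases}\int_s^tb,&t\ge s,\\ \int_t^sa,&t\le s.\end{cases}$$

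2. *Its score is*
$$\psi_\star(s,y)=\gamma\max\{-a(s),\min\{y-\gamma s,\ b(s)\}\}.$$
*For every $P\in\mathcal P(\epsilon,\gamma)$ and every nonzero score $\psi$ admissible for $P_\star$,*
$$\mathcal V(\psi_\star,P)\le\mathcal V(\psi_\star,P_\star)=\frac1{I_\star}\le\mathcal V(\psi,P_\star).$$
*Equality on the right holds only for multiples of $\psi_\star$. No score of the form $f(y-cs)$ attains it.*

3. *The least information is $I_\star=\gamma^2\,\mathbb E H(b(s))$, where*
$$H(t)=(1-\epsilon)\big(1-2\,\mathbb E(z-t)_+^2\big)-\epsilon t^2,\qquad z\sim\mathcal N(0,1).$$

4. *The function $\mu$ decreases from $\kappa$ to $0$. For $s>0$ we have $a<\min(b,k_H)$ and $b'>0$. As $s\to\infty$, $b(s)=2s/\gamma+O(\sqrt{\log s})$.*

At the kinks of $\psi_\star$, the derivative is taken from the clipped side.

The minimax loss is $-\log p_\star$. It is quadratic in a band around the prediction, but the band is asymmetric and the loss is not convex in $s$. When the clean label is large, almost all the least favourable outliers pull it towards zero, as do those of [1] with $\beta<1$. The optimal score therefore clips inward residuals early and outward residuals late.

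## 5. Consistency without an oracle

**The estimator.** Put
$$m=\Big\lfloor\frac{n}{\min\{\sqrt{n/d},\log n\}}\Big\rfloor,\qquad T=(\log(m/d))^{1/4},\qquad M=\sqrt T.$$
Then $m=o(n)$, $m/d\to\infty$ and $\log m\sim\log n$. Steps 1, 2 and 4 below each use their own batch of $m$ samples. Step 3 uses the remaining $n-3m$.

Let $\Psi$ be the space of functions $\psi(t,y)$ such that $\psi$ and $\partial\psi$ are continuous on $\mathbb R\times[-\infty,\infty]$ and vanish for large $|t|$. Give it the norm $\|\psi\|=\sup(|\psi|+|t\psi|+|\partial\psi|)$, and fix a dense sequence $\psi_1=0,\psi_2,\dots$. For any score, write
$$G_\psi(t,y)=2\big(t\psi(t,y)-\partial\psi(t,y)\big)-\psi(t,y)^2.$$

1. **Pilot.** Let $\mathcal M(\boldsymbol w)\in[0,\infty]$ be the least $K$ such that, for every unit vector $\boldsymbol v$, a strict majority of the samples with $\boldsymbol x_i\cdot\boldsymbol v\ge T$ satisfy $|y_i-\boldsymbol x_i\cdot\boldsymbol w|\le K$. Choose $\tilde{\boldsymbol w}$ with $\mathcal M(\tilde{\boldsymbol w})\le\inf\mathcal M+1$, and let $\boldsymbol u$ be its direction.
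2. **Score.** Among the $\psi_j$ with $j\le M$ and $\|\psi_j\|\le M$, let $\psi$ maximise the sample mean of $G_{\psi_j}(\boldsymbol x_i\cdot\boldsymbol u,y_i)$.
3. **Direction.** Let $\hat{\boldsymbol u}$ be the direction of the sample mean of
$$\boldsymbol Z_i=\boldsymbol x_i\,\psi(\boldsymbol x_i\cdot\boldsymbol u,y_i)-\boldsymbol u\,\partial\psi(\boldsymbol x_i\cdot\boldsymbol u,y_i).$$
4. **Norm.** Define $T_m$ by $m\bar\Phi(T_m)=(\log m)^2$. Let $\hat r$ be the median of the ratios $y_i/(\boldsymbol x_i\cdot\hat{\boldsymbol u})$ over the samples with $\boldsymbol x_i\cdot\hat{\boldsymbol u}\ge T_m$, truncated to $[-\log m,\log m]$.

The zero vector is given an arbitrary direction, and an empty median is $0$. If $\sigma$ and $\gamma\ge\sqrt2$ are known, Step 2 can be replaced by the explicit choice $\psi(t,y)=\psi_\star(t,y/\sigma)$, with the same worst-case guarantee (Appendix A.7).

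**Calibration.** Step 4 works for any direction, accurate or not.

**Theorem 5.1.** *Let $\hat{\boldsymbol u}$ be a unit vector independent of the $m$ samples used in Step 4, and put $\hat\sigma^2=\sigma^2+\|\boldsymbol w^\star\|^2-(\hat{\boldsymbol u}\cdot\boldsymbol w^\star)^2$. As $m\to\infty$, uniformly in $d$, $\hat{\boldsymbol u}$, $Q$ and bounded $\|\boldsymbol w^\star\|$,*
$$\mathbb E\big[\|\hat r\hat{\boldsymbol u}-\boldsymbol w^\star\|^2\,\big|\,\hat{\boldsymbol u}\big]\le\min_{c\in\mathbb R}\|c\hat{\boldsymbol u}-\boldsymbol w^\star\|^2+(1+o(1))\frac{c_\epsilon^2\,\hat\sigma^2}{2\log m}.$$

Thus, at every fixed $\alpha$, holding out $o(n)$ corrupted samples is asymptotically as good as an oracle rescaling. The ERM directions in [1] are consistent as $\alpha\to\infty$, so this calibration makes those estimators consistent for every $\epsilon<1/2$.

The restriction on $\epsilon$ is necessary. At $\epsilon=1/2$ and $\Delta_{\rm OUT}=\sigma^2$, the pairs $(\boldsymbol w^\star,\beta)$ and $(\beta\boldsymbol w^\star,1/\beta)$ generate the same data.

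**Computation.** Only the pilot is expensive, and it can often be replaced.

**Proposition 5.2.** *If $\kappa<\gamma/\sqrt{1+\gamma^2}$, part 1 of Theorem 4.1 remains true when the pilot $\boldsymbol u$ is the direction of $\sum_i\operatorname{sign}(y_i)\boldsymbol x_i$.*

The estimator then needs $O(nd)$ operations and $O(nM)$ evaluations of scores. For $\gamma=1$, the value used in the main figures of [1], the condition is $\epsilon<\sqrt2-1$.

## 6. Dependency of the minimax error on the parameters

For noise independent of the signal, Huber's constant is $\sigma^2/I_H$. Ours is $\sigma^2\gamma^2/I_\star$. The next theorem compares the two.

**Theorem 6.1.** *Fix $\epsilon\in(0,1/2)$.*

1. *For all $\gamma>0$,*
$$(1+\gamma^2)I_H-1\le I_\star\le\gamma^2I_H.$$
*As $\gamma\to\infty$, $I_\star=(1+\gamma^2)I_H-1+o(1)$.*

2. *For all $\gamma>0$, with $S=\kappa\sqrt{\pi/2}/\gamma$ and $S'=S+1/S$,*
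$$\frac{\epsilon^2\phi(S')}{2S^4S'}\le I_\star\le2(1-\epsilon)\gamma^2\bar\Phi(S).$$
*Hence $\log(1/I_\star)=\pi\kappa^2/(4\gamma^2)+O(\log(1/\gamma))$ as $\gamma\to0$.*

**Strong signals.** Outliers that see the signal destroy at most $1-I_H$ additional units of Fisher information, out of a total of order $\gamma^2$. The lower bound in part 1 is guaranteed by the closed-form score
$$\psi^\circ(s,y)=s+\lambda\,\chi\Big(\frac{\gamma y-\lambda^2s}{\lambda}\Big),\qquad\lambda=\sqrt{1+\gamma^2},\tag{4}$$
where $\chi$ clips to $[-k_H,k_H]$. This score applies Huber's clipping to the residual of the inverse regression, that of $s$ on $y$.

**Weak signals.** The outliers can make the law of the label constant on the whole range $|s|\le S$. All the information then comes from the rare samples outside that range.

## 7. Concluding remarks

The norm mismatch found in [1] can be removed using corrupted data alone, even when the outliers depend arbitrarily on the clean label. What remains in high dimension is a minimax variance problem for the direction. Its saddle point extends Huber's, with clipping levels that depend on the prediction.

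Some questions are left open. Theorem 4.1 covers all signal strengths, but we solve (2) explicitly only for $\gamma^2\ge2$. That condition makes the edges of the clipping band increasing in $s$, and we do not claim it is sharp. We give no efficient pilot outside the range of Proposition 5.2. Finally, the constants are exact only as $n/d\to\infty$, and the proofs use a Gaussian design with known covariance.

## Appendix A. Mathematical details

### A.1 Claim: variational form of the Fisher information

Let $I(P)<\infty$ and let $\psi$ be admissible for $P$. The function $\psi p\phi$ and its derivative in $s$ are integrable, so the derivative integrates to zero. Therefore
$$\mathbb E[s\psi-\partial\psi]=\mathbb E[h\psi],\qquad \mathbb EG_\psi=I(P)-\mathbb E(\psi-h)^2.\tag{5}$$
We will also use the elementary inequality
$$C^2/N\ge2C-N\qquad(N>0).\tag{6}$$
It shows that $\mathcal V(\psi,P)\le1/\mathbb EG_\psi$ whenever $\mathbb EG_\psi>0$.

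The next lemma is the conditional version of Huber's description of the Fisher information [3, Chapter 4]. For compactness we allow labels in $[-\infty,\infty]$.

**Lemma A.1.** *Every channel satisfies $I(P)=\sup_{\psi\in\Psi}\mathbb EG_\psi$. The minimum in (2) is attained, and allowing infinite labels does not change it.*

*Proof.* If $I(P)<\infty$, the formula follows from (5) and the density of $\Psi$ in $L^2(P)$.

Conversely, suppose the supremum is finite. Rescaling $\psi$ shows that $\psi\mapsto\mathbb E[s\psi-\partial\psi]$ is bounded in the $L^2(P)$ norm. It therefore equals $\mathbb E[h\psi]$ for some $h\in L^2(P)$.

Let $\nu$ be the law of $y$, and disintegrate $P$ as $\nu(dy)\,\phi(s)\,m_y(ds)$. Test against products $f(s)g(y)$, with $f$ in a countable dense subset of $C_c^1$. For $\nu$-almost every $y$ this gives $m_y'=h(\cdot,y)\,m_y$ in the sense of distributions. The right side is a locally finite measure, so $m_y$ has a density. The right side is then a locally integrable function, so that density is locally absolutely continuous. Thus $P$ is regular with score $h$, and $I(P)<\infty$.

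It follows that $I$ is lower semicontinuous for weak convergence on $\mathbb R\times[-\infty,\infty]$. The class $\mathcal P(\epsilon,\gamma)$ is compact in that topology, so a minimiser exists. Its labels $\pm\infty$ can be moved to two real points that are not atoms of $\nu$. This preserves both its information and its membership of the class. ∎

### A.2 Claim: the one-step estimator has no directional bias

Write $\boldsymbol u=\rho\boldsymbol u^\star+\tau\boldsymbol e$, where $\boldsymbol e\perp\boldsymbol u^\star$ is a unit vector and $\rho^2+\tau^2=1$. Put $t=\boldsymbol x\cdot\boldsymbol u$, and let $\Pi$ be the projection orthogonal to $\boldsymbol u^\star$.

**Lemma A.2.** *Let $\rho>0$, and let $\psi$ be locally Lipschitz in $t$ with $|\psi|+|\partial\psi|\le M(1+t^2)$. Then $\boldsymbol Z=\boldsymbol x\psi(t,y)-\boldsymbol u\,\partial\psi(t,y)$ satisfies*
$$\mathbb E\boldsymbol Z=\frac{\mathbb E[t\psi-\partial\psi]}{\rho}\,\boldsymbol u^\star,\qquad\mathbb E\|\Pi\boldsymbol Z\|^2=(d-1)\,\mathbb E\psi^2+\tau^2\,\mathbb E(\partial\psi)^2.$$

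*Proof.* The Gaussian vector $\Pi\boldsymbol x$ is independent of $(s,y)$, and $t=\rho s+\tau g$ with $g=\boldsymbol x\cdot\boldsymbol e$. Gaussian integration by parts given $(s,y)$ yields $\mathbb E\,\Pi\boldsymbol Z=0$. Taking the scalar product of $\mathbb E\boldsymbol Z$ with $\boldsymbol u$ identifies the coefficient of $\boldsymbol u^\star$.

Each of the $d-2$ directions orthogonal to $\boldsymbol u^\star$ and $\boldsymbol e$ contributes $\mathbb E\psi^2$ to the second moment. For the direction $\boldsymbol e$, apply the identity $\mathbb E(gf-f')^2=\mathbb Ef^2+\mathbb Ef'^2$ to $f(g)=\psi(\rho s+\tau g,y)$. ∎

### A.3 Theorem 5.1: calibration of the norm

Condition on $\hat{\boldsymbol u}$, and put $t=\boldsymbol x\cdot\hat{\boldsymbol u}$ and $r_0=\hat{\boldsymbol u}\cdot\boldsymbol w^\star$. The error equals the minimum in the theorem plus $(\hat r-r_0)^2$.

Given $t$, a sample is an inlier with probability $1-\epsilon$, and in that case $y\sim\mathcal N(r_0t,\hat\sigma^2)$. Fix $c>c_\epsilon$. Given $t\ge T_m$, each of the events
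$$y/t\le r_0+c\hat\sigma/T_m,\qquad y/t\ge r_0-c\hat\sigma/T_m$$
has probability at least $(1-\epsilon)\Phi(c)>1/2$.

The number of retained samples is binomial with mean $(\log m)^2$. By Chernoff's bound, outside an event of probability $e^{-\Omega(\log^2m)}$, each of the two events holds for a strict majority of them. Then $|\hat r-r_0|\le c\hat\sigma/T_m$, since truncation can only help once $\log m\ge|r_0|$. On the exceptional event the squared error is $O(\log^2m)$, which contributes $o(1/\log m)$. Now use $T_m^2\sim2\log m$ and let $c\downarrow c_\epsilon$. ∎

### A.4 Theorem 4.1 and Proposition 5.2: upper bounds

**The pilot.** We show that
$$\rho>0\ \text{ and }\ \tau=O(1/T)\quad\text{with probability }1-o(1/n).\tag{7}$$

Choose $K$ with $(1-\epsilon)(2\Phi(K/\sigma)-1)>1/2$. Let $\omega_i=1$ if sample $i$ is an inlier with $|y_i-y_i^\star|\le K$, and $\omega_i=-1$ otherwise. These signs are independent of the covariates and have a mean $c>0$.

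The Vapnik–Chervonenkis bound for half-spaces and the bounded differences inequality give
$$\sup_{\boldsymbol v}\Big|\frac1m\sum_i\omega_i\mathbf 1\{\boldsymbol x_i\cdot\boldsymbol v\ge T\}-c\,\bar\Phi(T)\Big|\le C\sqrt{d/m}+\eta$$
with probability at least $1-e^{-m\eta^2/2}$. Take $\eta=(d/m)^{1/4}$. Eventually $\bar\Phi(T)\ge(d/m)^{1/8}$, so all these sums are positive with probability $1-o(1/n)$.

On that event $\mathcal M(\boldsymbol w^\star)\le K$ and $\mathcal M(\tilde{\boldsymbol w})\le K+1$. Take $\boldsymbol v$ along $\tilde{\boldsymbol w}-\boldsymbol w^\star$. The two strict majorities share a sample, so $T\|\tilde{\boldsymbol w}-\boldsymbol w^\star\|\le2K+1$. This proves (7).

For Proposition 5.2, take $\operatorname{sign}(0)=1$. The component of $m^{-1}\sum_i\operatorname{sign}(y_i)\boldsymbol x_i$ along $\boldsymbol u^\star$ is an average of sub-Gaussian variables with mean at least
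$$\sqrt{2/\pi}\,\Big(\frac{(1-\epsilon)\gamma}{\sqrt{1+\gamma^2}}-\epsilon\Big)-o(1),$$
which is bounded away from zero. The orthogonal component has law $\mathcal N(0,\Pi/m)$. Hence $\rho>0$ and $\tau=O((d/m)^{1/4})$ with probability $1-o(1/n)$, and (7) holds again.

**The score.** It suffices to prove the bound along a further subsequence of any given subsequence. We may therefore assume that the law of $(s,y)$ converges weakly on $\mathbb R\times[-\infty,\infty]$ to a channel $P$. In units of $\sigma$, this limit belongs to $\mathcal P(\epsilon,r/\sigma)$, so $I(P)\ge I_\star$.

Fix $0<I'<I(P)$. By Lemma A.1 there are $j$ and $\eta>0$ with $\mathbb E_PG_{\psi_j}>I'+3\eta$. The function $G_{\psi_j}$ is bounded and uniformly continuous. Thus, for large $n$ and every pilot satisfying (7),
$$\mathbb EG_{\psi_j}(t,y)\ge I'+2\eta.$$

The score $\psi_j$ is eventually a candidate in Step 2, and every candidate has $|G|\le2M+M^2$. By Hoeffding's inequality, all the sample means in that step are within $\eta$ of their expectations with probability $1-o(1/n)$.

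Condition on the first two batches, and assume these events hold. For the selected score put $C_\psi=\mathbb E[t\psi-\partial\psi]$ and $N_\psi=\mathbb E\psi^2$. Then
$$2C_\psi-N_\psi\ge I'.\tag{8}$$
In particular $C_\psi\ge I'/2$, and $N_\psi/C_\psi^2\le1/I'$ by (6).

**The direction.** Let $\bar{\boldsymbol Z}$ be the mean in Step 3, and fix $\delta\in(0,1)$. By Lemma A.2, $\bar{\boldsymbol Z}\cdot\boldsymbol u^\star$ has expectation $C_\psi/\rho\ge C_\psi$. Its summands have fourth moments $O(M^4)$, so
$$\mathbb P\big(\bar{\boldsymbol Z}\cdot\boldsymbol u^\star<(1-\delta)C_\psi\big)=O(M^4/n^2)=o(1/n).$$
Outside this event, $\|\hat{\boldsymbol u}-\boldsymbol u^\star\|\le\|\Pi\bar{\boldsymbol Z}\|/(\bar{\boldsymbol Z}\cdot\boldsymbol u^\star)$. Lemma A.2 now gives
$$\mathbb E\|\hat{\boldsymbol u}-\boldsymbol u^\star\|^2\le\frac{(d-1)/I'+O(M^2/T^2)}{(1-\delta)^2(n-3m)}+o(1/n).$$
Here $M^2/T^2\to0$. Let $\delta\downarrow0$ and $I'\uparrow I(P)$. This proves the bound on the direction, in both versions.

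**The norm.** The minimum in Theorem 5.1 equals $\hat\sigma^2-\sigma^2$ and is at most $\|\boldsymbol w^\star\|^2\|\hat{\boldsymbol u}-\boldsymbol u^\star\|^2$. So $\mathbb E\hat\sigma^2\to\sigma^2$. Since $\log m\sim\log n$, the bound on $\hat{\boldsymbol w}$ follows. ∎

### A.5 Theorem 4.1: lower bounds

Projecting onto the ball of radius $2r$ lets us assume that $\hat{\boldsymbol w}$ is bounded.

**Part 3.** For fixed data, the likelihood $f(\boldsymbol u)=\prod_ip(y_i\mid\boldsymbol x_i\cdot\boldsymbol u)$ belongs to $W^{1,1}$ of the sphere. Its spherical gradient at $\boldsymbol u^\star$ is $f\boldsymbol J$, where $\boldsymbol J=\sum_ih(s_i,y_i)\Pi\boldsymbol x_i$. Since $\Pi\boldsymbol x_i$ is independent of $(s_i,y_i)$,
$$\mathbb E\|\boldsymbol J\|^2=n(d-1)I(P).$$

The tangential part of a constant vector $\boldsymbol v$ has spherical divergence $-(d-1)\,\boldsymbol v\cdot\boldsymbol u$. Put $\bar r=\mathbb E[\hat{\boldsymbol w}\cdot\boldsymbol u^\star]$. Integrating by parts on the sphere, and then integrating over the data, gives
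$$\mathbb E[\Pi\hat{\boldsymbol w}\cdot\boldsymbol J]=(d-1)\,\bar r.$$
By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\|\hat{\boldsymbol w}-r\boldsymbol u^\star\|^2\ge\frac{(d-1)\bar r^2}{nI(P)}+(r-\bar r)^2\ge\frac{r^2}{1+nI(P)/(d-1)}.$$

**Part 2.** We build one channel that is almost least informative and is also compatible with two different norms. Labels are in units of $\sigma$. Fix $0<c<c_\epsilon$ and put
$$S_n^2=2\log n+2\log\log n,\qquad\delta=c/S_n,\qquad t(s)=\min(\delta|s|,c),\qquad z=y-\gamma s.$$
Let $g$ be the $\mathcal N(0,4)$ density, and define
$$K_n(y\mid s)=(1-\epsilon)\phi(|z|-t(s))+\big[1-2(1-\epsilon)\Phi(t(s))\big]g(z).$$
This is a probability density, and the bracket is at least a constant $c_1>0$. Each of the two terms has logarithmic derivative in $s$ bounded by a constant times $1+|z|$. So the Fisher information of $K_n$ at almost every $s$ is at most a constant $C_1$. Neither $c_1$ nor $C_1$ depends on $n$.

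Fix a small $\vartheta_0>0$ and a large $U$. Let $\vartheta(s)$ equal $\vartheta_0$ for $|s|\le U$ and $\pi/2$ for $|s|\ge U+1$, and interpolate linearly. With $P_\star$ a minimiser in (2), set
$$P_n=\cos^2\vartheta\;P_\star+\sin^2\vartheta\;K_n.$$
Revealing the mixture component can only increase the Fisher information, so
$$I(P_n)\le I_\star+C_1\,\mathbb E\sin^2\vartheta+4\,\mathbb E\vartheta'^2.\tag{9}$$
The last two terms tend to zero as $\vartheta_0\to0$ and $U\to\infty$.

We claim that, for large $n$ and $|s|\le S_n$,
$$P_n(dy\mid s)\ge(1-\epsilon)\phi(|z|-t(s))\,dy=(1-\epsilon)\max_\pm\phi\big(y-(\gamma\pm\delta)s\big)\,dy.$$
For $|s|\ge U+1$ this holds because $P_n=K_n$. For $|s|\le U+1$, use $\phi(|z|-t)-\phi(z)\le Ct\,g(z)$. The left side minus the right side is then at least $(c_1\sin^2\vartheta_0-C\delta(U+1))\,g(z)\,dy$, which is eventually nonnegative.

Now replace $P_n(\cdot\mid s)$ by $\mathcal N((\gamma\pm\delta)s,1)$ for $|s|>S_n$. This gives channels in $\mathcal P(\epsilon,\gamma\pm\delta)$, corresponding to the teachers $(r\pm\sigma\delta)\boldsymbol u^\star$. The replacement changes the law of the sample by at most $2n\bar\Phi(S_n)=o(1/\log n)$ in total variation.

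Average the risk over the sign and over a uniform $\boldsymbol u^\star$. By part 3, the result is at least
$$\mathbb E_{P_n}\|\hat{\boldsymbol w}-r\boldsymbol u^\star\|^2+\sigma^2\delta^2-o\Big(\frac1{\log n}\Big)\ge\frac{r^2}{1+nI(P_n)/(d-1)}+(1-o(1))\frac{\sigma^2c^2}{2\log n}.$$
Divide by $R_n$ and let $n\to\infty$. Then let $\vartheta_0\to0$ and $U\to\infty$ in (9), and finally let $c\uparrow c_\epsilon$. ∎

### A.6 Theorem 4.2: construction of the clipping levels

**The planar system.** Put
$$W=a+b,\qquad\theta=s-\tfrac\gamma2(b-a),\qquad A=\kappa-\mu+\bar\Phi(a),\qquad B=\mu+\bar\Phi(b),\qquad\Sigma=A+B>\kappa.$$
For fixed $(\mu,W)$ and $a=W-b$, the map
$$b\mapsto[L(a)-a(\kappa-\mu)]-[L(b)-b\mu]$$
has derivative $\Sigma$. It therefore has a unique zero, which is smooth in $(\mu,W)\in\mathbb R^2$. Let $V$ be the common value of the two brackets at this zero. Then
$$V=\phi(a)-aA=\phi(b)-bB,\tag{10}$$
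and (3) is the smooth system $\mu'=-\gamma V$, $W'=W\theta$.

Evaluate the map above at $b=W/2$ and $b=W$. This shows that
$$W>0,\ 0\le\mu\le\kappa/2\quad\Longrightarrow\quad0<a\le b,\ \ A\ge B>0,\tag{11}$$
with $a<b$ when $\mu<\kappa/2$.

Differentiating the two brackets gives $V'=-Bb'+\gamma bV=-Aa'-\gamma aV$. Combine this with $a'+b'=W\theta$, and write $\xi=WV/\Sigma$. We obtain
$$\begin{aligned}a'&=\frac{WB\theta}{\Sigma}-\gamma\xi,& V'&=\frac{\gamma(bA-aB)V-WAB\theta}{\Sigma},\\ b'&=\frac{WA\theta}{\Sigma}+\gamma\xi,&\theta'&=1-\gamma^2\xi-\frac{\gamma W(A-B)}{2\Sigma}\,\theta.\end{aligned}\tag{12}$$

Start the system at $\mu(0)=\kappa/2$ and $W(0)=2k$, with $0<k\le k_H$. Then $a(0)=b(0)=k$ and $\theta(0)=0$. Also $V(0)=L(k)-\kappa k/2$, which is positive exactly when $k<k_H$. As long as $V\ge0$ and $\mu\ge0$, (11) gives $\theta\le s$, and so
$$0<W\le2k\,e^{s^2/2}.\tag{13}$$
The solution cannot blow up during that time.

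**Absence of tangencies.** Suppose that $V(s_0)>0$ and $\theta(s_0)=\theta'(s_0)=0$ at some $s_0\ge0$. Suppose also that $\theta\ge0$ and $0\le\mu\le\kappa/2$ just to the right of $s_0$. We derive a contradiction.

By (12), $\xi(s_0)=\gamma^{-2}<1$. Using $\Sigma'=-\phi(a)a'-\phi(b)b'$, we find that near $s_0$
$$\frac{\xi'}{\xi}=\frac\gamma\Sigma\Big[(bA-aB)-\xi\big(\phi(a)-\phi(b)\big)\Big]+O(|\theta|).$$
By (10) and (11), $\phi(a)-\phi(b)=aA-bB\ge0$. So the bracket is at least $(b-a)\Sigma$, and
$$\xi'/\xi\ge\gamma(b-a)-O(|\theta|)=2s-O\big((s-s_0)^2\big)>0$$
just to the right of $s_0$. There $\xi>\gamma^{-2}$, so $\theta'<0$ by (12). This contradicts $\theta\ge0$.

**Shooting.** Let $\mathcal K$ be the set of $k\in(0,k_H)$ for which $\theta$ or $\mu$ becomes negative strictly before $V$ first vanishes. This set is open, by continuous dependence on $k$.

Small $k$ belong to $\mathcal K$. Indeed, by (13), $V\ge\frac34\phi(0)$ on $[0,\kappa/(\gamma\phi(0))]$ for as long as $\mu\ge0$. This forces $\mu$ to cross zero in that interval.

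Values close to $k_H$ do not belong to $\mathcal K$. At $k=k_H$, (12) gives $\theta'(0)=1$, $V(0)=V'(0)=0$ and $V''(0)<0$. So for a small $\eta>0$ we have $V(\eta)<0$, while $\theta'>0$ and $\mu>0$ on $[0,\eta]$. These strict inequalities persist for nearby $k$.

Take $k=\sup\mathcal K\in(0,k_H)$. Then $k\notin\mathcal K$, so $\theta\ge0$ and $\mu\ge0$ up to the first zero $s_V$ of $V$. As there are no tangencies, $\theta'(0)>0$ and $\theta>0$ on $(0,s_V)$.

Suppose that $s_V<\infty$. At that point $\mu=L(b)/b>0$. Also $\theta(s_V)>0$, because $\theta(s_V)=0$ would give $\theta'(s_V)=1$ and hence negative values just before $s_V$. So $V'(s_V)<0$ by (12). For all nearby initial values, $V$ then changes sign before $\theta$ or $\mu$ does. This contradicts $k=\sup\mathcal K$.

We conclude that the solution is global, with
$$V>0,\qquad\theta>0,\qquad0<\mu<\kappa/2\qquad\text{for all }s>0.$$
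Extend it to $\mathbb R$ by $(a,b,\mu)(-s)=(b,a,\kappa-\mu)(s)$, which preserves (3).

**Growth.** Let $s>0$. By (12), $b'>0$ and $\theta'\le1$. Thus $(\theta^2)'\le2\theta=2(\log W)'$, which gives
$$\theta^2\le2\log(W/2k).\tag{14}$$
From $V>0$ we get $L(a)/a>\kappa/2$, so $a<k_H$. We also get $\mu<L(b)/b$. Together with $b=a+2(s-\theta)/\gamma$, these facts prove part 4 of the theorem. They also show, through (12), that $a,b,a',b'$ are $O(1+s^2)$.

**The edges of the band increase.** We prove that $a'<\gamma$ for $s\ge0$. Define $s_1>0$ by $k_H=ke^{s_1^2/2}$, and put $\ell=k_Hs_1$.

We first bound $\ell$, using the fact that $\mu$ can decrease by at most $\kappa/2$. By (11), $a(\kappa-\mu)+b\mu\le\kappa W/2$. Averaging the two expressions for $V$ and using the convexity of $L$ gives $V\ge f(W/2)$, where $f(t)=L(t)-\kappa t/2$.

The function $f$ is convex, with $f(k_H)=0$ and $f'(k_H)=-\phi(k_H)/k_H$. By (13) and the inequality $1-e^{-x}\ge x/(1+x)$, for $0\le s\le s_1$,
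$$V\ge\phi(k_H)\big(1-e^{(s^2-s_1^2)/2}\big)\ge\phi(k_H)\,\frac{(s_1^2-s^2)/2}{1+s_1^2/2}.$$
On the other hand, the Mills ratio bound $L(t)\le\phi(t)/(1+t^2)$ gives
$$\gamma\int_0^{s_1}V\le\frac\kappa2=\frac{L(k_H)}{k_H}\le\frac{\phi(k_H)}{k_H(1+k_H^2)}.$$
Combining the last two displays,
$$\frac{\gamma\ell^3}{3}\le\frac{k_H^2+\ell^2/2}{1+k_H^2}\le\max(1,\ell^2/2).$$
If $\ell^2\ge2$, this gives $\ell\le3/(2\gamma)<\sqrt2$, a contradiction. Hence
$$\ell^3\le3/\gamma,\qquad\ell^2\le(9/2)^{1/3}<5/3.\tag{15}$$

Next put $X=(b^2-a^2)/2$, so that $X\ge a(b-a)\ge0$. By (10) and $V>0$,
$$\frac AB=\frac ba\cdot\frac{\phi(a)-V}{\phi(b)-V}\ge\frac ba\,e^X.$$
It follows that
$$a'<\frac{WB\theta}{\Sigma}\le\frac{Wa\theta}{a+be^X}\le\frac{2a\theta}{1+e^X}.$$
By (14), $\theta^2\le2\log(a/k)+2\log(W/2a)\le s_1^2+(b-a)/a$. The tangent to $e^X$ at $\log2$ gives $1+e^X\ge\frac32+2X$, and so $(1+e^X)^2\ge12X$. Therefore
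$$\Big(\frac{2a\theta}{1+e^X}\Big)^2\le\ell^2+\frac{4X}{(1+e^X)^2}<\frac53+\frac13\le\gamma^2.$$
Thus $a'<\gamma$ and $b'>0$ for $s\ge0$. By symmetry,
$$\gamma+b'>0\quad\text{and}\quad\gamma-a'>0\quad\text{on }\mathbb R.\tag{16}$$

### A.7 Theorem 4.2: the saddle point

**The channel.** By (16) and the growth bounds, $Y_+(s)=\gamma s+b(s)$ and $Y_-(s)=\gamma s-a(s)$ are increasing bijections of $\mathbb R$.

The function maximised in the definition of $p_\star$ has logarithmic derivative $\gamma(y-Y_+(t))$ for $t>s$, and $\gamma(y-Y_-(t))$ for $t<s$. Its maximiser is therefore $t=s$ when $y$ lies in the band $[Y_-(s),Y_+(s)]$. It is $Y_+^{-1}(y)$ above the band and $Y_-^{-1}(y)$ below it. Consequently $\partial_s\log p_\star=\psi_\star$, and $p_\star\ge(1-\epsilon)\phi(y-\gamma s)$ with equality in the band.

It remains to check the total mass. Above the band, integrating the derivative in $t$ gives
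$$\frac{p_\star(y\mid s)}{1-\epsilon}-\phi(y-\gamma s)=\int_s^\infty\gamma\,(y-Y_+(t))_+\,\phi(y-\gamma t)\,e^{-\gamma\int_s^tb}\,dt.$$
The right side vanishes for $y\le Y_+(s)$. Its integral over $y$ is
$$\int_s^\infty\gamma L(b(t))\,e^{-\gamma\int_s^tb}\,dt=-\int_s^\infty\frac{d}{dt}\Big(\mu(t)\,e^{-\gamma\int_s^tb}\Big)dt=\mu(s),$$
by (3). By symmetry, the corresponding mass below the band is $\kappa-\mu(s)$. The total mass is $(1-\epsilon)(1+\kappa)=1$, so $P_\star\in\mathcal P(\epsilon,\gamma)$.

**A pointwise inequality.** Write $G_\star=G_{\psi_\star}$. Above the band it equals
$$\Lambda(s)=2\gamma(sb-b')-\gamma^2b^2.$$
Below the band it equals $2\gamma(a'-sa)-\gamma^2a^2$. This is also $\Lambda(s)$, by the second equation in (3).

Inside the band, with $z=y-\gamma s$, we have $G_\star=2\gamma sz+2\gamma^2-\gamma^2z^2$. This is concave in $z$. Its values at the two edges are $\Lambda+2\gamma(\gamma+b')$ and $\Lambda+2\gamma(\gamma-a')$. By (16),
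$$G_\star(s,y)\ge\Lambda(s),\quad\text{with equality exactly outside the open band.}\tag{17}$$

**Optimality.** Let $\mathbb E_0$ denote expectation under the clean channel. The outliers of $P_\star$ lie outside the band. So (17) and (5) give, for every $P\in\mathcal P(\epsilon,\gamma)$,
$$\mathbb E_PG_\star\ge(1-\epsilon)\mathbb E_0G_\star+\epsilon\,\mathbb E\Lambda=\mathbb E_{P_\star}G_\star=I(P_\star).\tag{18}$$
By (5), $I(P)\ge I(P_\star)$, so $I(P_\star)=I_\star$. By (6), $\mathcal V(\psi_\star,P)\le1/I_\star$.

Under $P_\star$ we have $\mathbb E[s\psi-\partial\psi]=\mathbb E[\psi\psi_\star]$. The Cauchy–Schwarz inequality gives the other half of the saddle point, together with its equality case.

Suppose that $\psi_\star$ were a function of $y-cs$. Its form inside the band would force $c=\gamma$. But on the line $y-\gamma s=k_H$ it equals $\gamma\min(k_H,b(s))$, which is not constant.

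**Uniqueness.** Let $P$ be another minimiser. By (5), (17) and (18), its score is $\psi_\star$ and it has no outliers in the open band. The first fact gives $P(dy\mid s)=p_\star(y\mid s)\,\tilde\nu(dy)$ for a measure $\tilde\nu$ that does not depend on $s$. The second shows that $\tilde\nu$ is Lebesgue measure on $(Y_-(s),Y_+(s))$ for almost every $s$. These intervals cover $\mathbb R$, so $P=P_\star$.

**The value.** The clean channel has score $\gamma z$ and information $\gamma^2$. By (5) and symmetry,
$$\mathbb E_0G_\star=\gamma^2\big(1-2\,\mathbb E(z-b(s))_+^2\big).$$
Since $\mathbb E[sb-b']=0$, we have $\mathbb E\Lambda=-\gamma^2\mathbb Eb^2$. Substituting in (18) proves part 3. ∎

**Use of $\psi_\star$ in Step 3.** This score satisfies the hypothesis of Lemma A.2 with a constant $M$. The variable $t=\boldsymbol x\cdot\boldsymbol u$ is standard normal and independent of the outlier indicator. By (17), the outliers contribute at least $\epsilon\,\mathbb E\Lambda$ to $\mathbb EG_\star(t,y/\sigma)$. The inliers' contribution tends to $(1-\epsilon)\mathbb E_0G_\star$ under (7), because $G_\star$ has polynomial growth and is continuous off two curves. So (8) eventually holds for each $I'<I_\star$, and the rest of Appendix A.4 applies unchanged.

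### A.8 Theorem 6.1: strong and weak signals

**The bounds in part 1.** Huber's least favourable density $f_H\ge(1-\epsilon)\phi$ has Fisher information $I_H$ [2]. The channel $f_H(y-\gamma s)$ gives the upper bound.

For the lower bound use the score (4), and put $\zeta=(\gamma y-\lambda^2s)/\lambda$. A direct computation gives
$$G_{\psi^\circ}=s^2-2+\lambda^2\big(2\chi'(\zeta)-\chi(\zeta)^2\big).$$
For inliers $\zeta$ is standard normal, and
$$\mathbb E[2\chi'-\chi^2]=2\Phi(k_H)-1+2k_HL(k_H)=2\Phi(k_H)-1+\kappa k_H^2.$$
For outliers, $2\chi'-\chi^2\ge-k_H^2$. Hence $\mathbb EG_{\psi^\circ}\ge\lambda^2I_H-1$ for every channel in the class, and (5) gives the claim.

**The limit $\gamma\to\infty$.** The function $H$ is concave and has its maximum at $k_H$, with $H(k_H)=I_H$ and $H''(k_H)=-2(1-I_H)$. By Theorem 4.2,
$$\gamma^2I_H-I_\star=\frac{\gamma^2}{2}\,\mathbb E\big[2I_H-H(a)-H(b)\big],$$
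and the integrand is nonnegative and even in $s$.

By (15), $k\to k_H$. Fix $s>0$. We have $a<k_H$, $a+b\ge2k$ and $0\le b-a\le2s/\gamma$. So $a$ and $b$ tend to $k_H$. Then $\theta\to0$ by (14), that is, $\gamma(b-a)\to2s$. Taylor's formula gives
$$2I_H-H(a)-H(b)\ge(1-I_H-o(1))\,(b-a)^2/2.$$
By Fatou's lemma, $\liminf(\gamma^2I_H-I_\star)\ge(1-I_H)\,\mathbb Es^2=1-I_H$. This matches the lower bound on $I_\star$.

**Part 2.** By the definition of $S$, $2\gamma S\phi(0)=\kappa$. Put $c(s)=\operatorname{sign}(s)(|s|-S)_+$ and
$$p(y\mid s)=(1-\epsilon)\,\phi\big((|y-\gamma c(s)|-\gamma S)_+\big).$$
This is a probability density. It dominates $(1-\epsilon)\phi(y-\gamma s)$ because $|s-c(s)|\le S$. Its information is $(1-\epsilon)\gamma^2\,\mathbb P(|s|>S)$, which is the upper bound.

Now let $P$ be any regular channel in the class, and let $i(s)$ be its Fisher information at $s$. Take the supremum of the constraints over a dense countable set of $s\in[-S',S']$ at which they hold. This gives
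$$1+\frac{\epsilon}{S^2}=(1-\epsilon)\big(1+2\gamma S'\phi(0)\big)\le\int\sup_{|s|\le S'}p(y\mid s)\,\nu(dy)\le1+\int_{-S'}^{S'}\!\int|\partial_sp|\,d\nu\,ds.$$
Two applications of the Cauchy–Schwarz inequality yield
$$\frac{\epsilon}{S^2}\le\int_{-S'}^{S'}\sqrt{i(s)}\,ds\le\Big(I(P)\,\frac{2S'}{\phi(S')}\Big)^{1/2}.$$
This is the lower bound. ∎
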